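# The Limits of Resource Sharing in Strategy-Proof Matching with Resource-Regional Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study college admissions under resource-regional caps, where several colleges draw on a common stock of, e.g., dormitory rooms, and a student may be admitted without a room. We ask how far a strategy-proof mechanism can move rooms to where they are wanted, if seats are allocated stably. Our impossibility results hold for every market once it is enlarged by linearly many students and ordinary colleges.

First, we prove that the housing of the students admitted to an oversubscribed college depends only on their own reports and on that of the best rejected applicant. A college is oversubscribed, for instance, if it has $q$ seats and its $q+1$ best applicants rank it first, with or without a room. The result covers randomized mechanisms and assumes nothing about how rooms are rationed. Hence, among $m$ colleges sharing a resource, some college may be limited to a $1/m$ fraction of it even when the others have no applicants. Second, we let colleges own the rooms and lend the unused ones. An oversubscribed college then gets no more than it owns, in expectation. For deterministic direct-envy-free mechanisms, at profiles where each student applies to at most one college and would attend it without a room, we determine exactly how much any college can borrow.

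## 1 Introduction

This paper determines limits that strategy-proofness puts on sharing a resource among colleges. We work with the resource-regional caps (RRC) of Garrido-Lucero et al. (2025), where a student receives a seat and possibly a unit of some resource from a regional stock. Their cutoff mechanisms let resources follow demand, but are manipulable. Their random serial dictatorship is strategy-proof, but ignores priorities. A third option is to split every stock among the colleges in advance and run deferred acceptance. This is strategy-proof and respects priorities, but it leaves rooms idle at one college while students ask for them at another.

The starting point for our work is Kamada and Kojima (2015), who remove this kind of waste under regional caps (RC). Their flexible deferred acceptance is strategy-proof and passes unused capacity to popular institutions. RRC adds the *empty resource*, i.e., the possibility of being admitted without a room. We show that, for oversubscribed colleges, this possibility destroys the flexibility.

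Our analysis uses one stability requirement, *seat-stability*: no contract with the empty resource blocks. Rooms may be rationed by merit, by need, by dormitory-specific rankings, or by lottery. Starting from an arbitrary market, we add a few students and resource-free colleges, and consider any strategy-proof and seat-stable mechanism for the enlarged market. We obtain three results.

(i) **Locality.** At an oversubscribed college (Definition 3), each admitted student's lottery is determined by the reports of the admitted students and of the best rejected applicant (Theorem 1). In the worst case, no mechanism beats a fixed split (Corollary 1).

(ii) **No borrowing.** If all units are divided into shares guaranteed to the colleges, an oversubscribed college never receives more than its share in expectation (Theorem 2).

(iii) **One loan per empty seat.** For deterministic direct-envy-free mechanisms and single-application profiles, a college can lend no more units than it has empty seats. Together with (ii), this gives the exact amount a college can obtain, and we design a mechanism attaining it (Theorem 3).

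The closest earlier results are those of Cho et al. (2022, 2024). They give specific markets in which no deterministic strategy-proof and fair mechanism satisfies a given non-wastefulness axiom. Results (i) and (ii) impose neither fairness nor efficiency on the allocation of the regional stock, allow randomization, and start from arbitrary quotas, regions, and priorities.

The paper is organized as follows. Sections 2 and 3 present the model and the axioms. Section 4 states the locality theorem. Section 5 studies loans, and Section 6 constructs the mechanisms. Section 7 compares RRC with RC, and Section 8 concludes. Appendix A contains the proofs and Appendix B reviews the literature.

## 2 Model

A **market** $M$ has finite sets of **students** $\mathcal S$, **colleges** $\mathcal C$, and **resources** $\mathcal R$. College $c$ has a **quota** $q_c\ge1$ and a strict priority ranking of the students. Resource $r$ has $q_r$ units, usable in a **region** $C_r\subseteq\mathcal C$. Without loss of generality, $q_r\le\sum_{c\in C_r}q_c$. The **empty resource** $r_0$ is available everywhere without limit.

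A student reports a **list** of her acceptable pairs $(c,r)$, in strict order of preference. We write $c$ for the pair $(c,r_0)$. As in Garrido-Lucero et al. (2025), if a list contains both $(c,r)$ and $c$, then $(c,r)$ comes first. A student **applies** to $c$ if her list contains some pair at $c$. A **profile** consists of one list per student.

## 3 Matching, Stability, and Incentives

A **matching** $\mu$ gives each student $s$ a pair $\mu_s$ from her list, or nothing. It admits at most $q_c$ students to each college $c$, and uses at most $q_r$ units of each resource $r$, all within $C_r$.

### 3.1 Seat-Stable Matchings

**Definition 1.** A matching is **seat-stable** if, whenever $s$ prefers $c$ to $\mu_s$, college $c$ admits $q_c$ students ranked above $s$. It is **direct-envy-free** if no student prefers $(c,r)$ or $c$ to her assignment while a student ranked below her by $c$ holds $(c,r)$.

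The stable, weakly stable, and direct-envy stable matchings of Garrido-Lucero et al. (2025) are all seat-stable, since none of them is blocked by a contract with the empty resource. Seat-stability says nothing about who gets a room.

### 3.2 Strategy-Proof Mechanisms

A **mechanism** maps each profile to a lottery over matchings. It has a property of matchings if all its outcomes do.

**Definition 2.** A mechanism is **strategy-proof** if, for every student and every initial segment of her true list, no misreport increases the probability that she gets a pair in that segment.

For deterministic mechanisms, this is the usual definition. In general, it says that truth-telling is optimal for every utility function consistent with the list.

### 3.3 Enlarged Markets

Some markets are too special for an impossibility result: if all colleges rank students identically, serial dictatorship is stable and strategy-proof. Following the maximal-domain approach of Hatfield and Milgrom (2005), we therefore embed $M$ in a larger market. The **enlarged market** $M^+$ adds the following.

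- Each original student $s$ gets a **home** college $h_s$, which ranks $s$ below the other original students.
- Each original college $e$ gets $q_e$ **switches**. A switch consists of two colleges $g,u$ and two students, an **operator** $z$ and a **senior** $a$. Both $g$ and $u$ rank the original students above $z$, and $z$ above $a$. College $e$ ranks its seniors above the original students.

Every added college has one seat and only the empty resource. The original priorities are preserved, and unspecified comparisons are arbitrary.

We view a profile of $M$ as a profile of $M^+$ as follows. Each original student appends her home to her list, each operator reports $g,u$, and each senior of $e$ reports $u,e$. In any seat-stable matching the added students then get their first choices, and being at home means being unmatched in $M$.

From now on, $\varphi$ **is a strategy-proof and seat-stable mechanism for** $M^+$. If a mechanism is defined on all markets and is unaffected by these idle additions, our conclusions also hold for it on $M$ itself.

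## 4 Oversubscribed Colleges - Impossibility Results

**Example 1.** Two colleges with one seat each share one room. The room goes to $c_1$, unless someone asks for it at $c_2$. Student $s_1$ accepts only $(c_1,r)$. Student $s_2$, who has lower priority at $c_1$, accepts only $c_1$. If both are truthful, $s_2$ is rejected. If $s_2$ reports $c_1,(c_2,r)$, the room is withdrawn, $s_1$ cannot attend, and $s_2$ takes the seat.

One might hope to repair this rule by ignoring the requests of students who could profit from them. We show that no repair can work.

Given a set $D$ of colleges, a student **ranks $c$ first outside $D$** if her list contains $c$, and every earlier pair is at $c$ or at a college of $D$.

**Definition 3.** A **ladder** at a profile of $M$ is a sequence of distinct colleges $c_1,\dots,c_k$ with sets of students $K_1,\dots,K_k$ such that, for each $l$,

1. $K_l$ consists of the $q_{c_l}$ best applicants to $c_l$ outside $K_1\cup\dots\cup K_{l-1}$, and
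2. all of them rank $c_l$ first outside $\{c_1,\dots,c_{l-1}\}$.

The college $c=c_k$ is **oversubscribed**, with **class** $K_k$ and **runner-up** $y$, if moreover $y$ is its best applicant outside $K_1\cup\dots\cup K_k$ and ranks $c$ first outside $\{c_1,\dots,c_{k-1}\}$.

The case $k=1$ is a college that is the first choice of its $q_c+1$ best applicants. As another example, suppose that students outnumber seats and that they all list all colleges in the same order, with any requests for resources at $c$ placed immediately before $c$. Then every college is oversubscribed, whatever the priorities.

**Theorem 1.** *Let $P$ and $P'$ be profiles of $M$ at which $c$ is oversubscribed, with the same class $K$ and the same runner-up $y$. Suppose that the members of $K$ have the same lists in both profiles, and that the two lists of $y$ agree down to $c$. Then $\varphi$ gives each member of $K$ the same lottery at $P$ and at $P'$.*

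In words, it makes no difference to the students of $c$ whether the rest of the region needs every room or has no applicants at all. The mechanism therefore acts as if it had split the resource in advance.

**Corollary 1.** *Fix a resource $r$ and disjoint sets $T_c\subseteq\mathcal S$ of size $q_c+1$, for $c\in C_r$. There are numbers $\beta_c\geq 0$ with $\sum_{c\in C_r}\beta_c\le q_r$ and the following property. At every profile of $M$ where the members of $T_c$ report $(c,r),c$ and are the best applicants to $c$, college $c$ receives exactly $\beta_c$ units of $r$ in expectation.*

*In particular, some college receives at most $q_r/|C_r|$ units in expectation at all such profiles, including the one where nobody else applies anywhere. For deterministic $\varphi$, the bound is $\lfloor q_r/|C_r|\rfloor$.*

Suppose that $q_c\ge q_r$ throughout the region. At the last profile, giving all $q_r$ units to the best admitted students is fully stable. Yet $\varphi$ leaves at least a $1-1/|C_r|$ fraction of them idle, in expectation. The deterministic bound is then tight, as an equal split attains it (Proposition 1).

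## 5 Splits and Loans

A planner may wish to start from a split and only lend the units that their owners do not need.

**Definition 4.** A **split** $b$ consists of integers $0\le b_{c,r}\le q_c$, equal to zero for $c\notin C_r$, with $\sum_c b_{c,r}=q_r$ for every $r\in\mathcal R$. A matching **honors** $b$ if, whenever a student admitted to $c$ prefers $(c,r)$ to her assignment, at least $b_{c,r}$ students hold $(c,r)$.

**Theorem 2.** *Suppose that $\varphi$ honors $b$. At every profile of $M$ where $c$ is oversubscribed, $c$ receives at most $b_{c,r}$ units of each resource $r$ in expectation.*

Other colleges can borrow. To measure how much, call a profile of $M$ **plain** if each list is empty, consists of one college $c$, or has the form $(c,r),c$. Admissions are then immediate: each college takes its best applicants, up to its quota. For a college $e$, let

- $v_e$ be its number of empty seats,
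- $d_{e,r}$ be the number of its admitted students who request $r$, and
- $i_{e,r}=\max\{b_{e,r}-d_{e,r},0\}$ be the number of its units of $r$ that it does not need.

Define

$$
L_{c,r}=\begin{cases} b_{c,r} & \text{if $c$ has more than $q_c$ applicants,}\\[2pt] b_{c,r}+\sum_{e\ne c}\min\{i_{e,r},\,v_e\} & \text{otherwise.}\end{cases}
$$

**Theorem 3.** *Fix a split $b$, a resource $r$, and a college $c\in C_r$. Consider the deterministic, strategy-proof, seat-stable, and direct-envy-free mechanisms for $M^+$ that honor $b$. Each of them gives $c$ at most $\min\{d_{c,r},L_{c,r}\}$ units of $r$ at every plain profile. One of them gives $c$ exactly this amount at every plain profile.*

In words, a loan needs a borrower that rejects nobody, and a lender with both an idle room and an empty seat. A college filled with commuters cannot lend any of its rooms.

## 6 Mechanisms

Both mechanisms below are versions of deferred acceptance. In each round, every student with no currently chosen offer makes the next offer on her list, if any remains. A rule $\mathrm{Ch}$ then chooses from the set $Y$ of all offers made so far. The process stops when no new offer is made. A college orders its offers by priority, breaking ties between offers of the same student in a fixed way.

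**1. Split Deferred Acceptance (SDA).** The **shortlist** of college $e$ consists of its offers with the empty resource and, for each $r\in\mathcal R$, its $b_{e,r}$ best offers with $r$. The college chooses the $q_e$ best offers on its shortlist. In both steps it takes all the offers if there are fewer.

**2. Deferred Acceptance with Loans (DAL).** Fix a resource $r$ and a borrower $c\in C_r$. First choose as in SDA. Let $\sigma_e$ be the number of seats left at $e$, and let $n_e$ be the number of offers for $(e,r)$ in $Y$. Set

$$
\ell_e=\min\big\{\max\{b_{e,r}-n_e,0\},\,\sigma_e\big\},\qquad \kappa=\min\Big\{\sigma_c,\ \sum_{e\ne c}\ell_e\Big\}.
$$

Then also choose the best remaining offers for $(c,r)$, up to $\kappa$ of them.

**Proposition 1.** *In every market, SDA and DAL are strategy-proof, seat-stable, and direct-envy-free, and they honor $b$. At plain profiles, DAL gives its borrower at least $\min\{d_{c,r},L_{c,r}\}$ units of $r$.*

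## 7 Flexibility: Comparison with Kamada and Kojima (2015)

Under RC, every admitted student uses a unit of the regional resource. This has two consequences.

- Nobody waits for a seat without a unit, so no college is oversubscribed in the sense of Definition 3.
- A college with idle units has at least as many empty seats.

Both restrictions in $L_{c,r}$ are then void, which agrees with the success of flexible deferred acceptance. Under RRC, a student who loses her room may both free a seat for the runner-up and take a seat from someone elsewhere. The proof of Theorem 1 alternates between these two effects.

## 8 Conclusion

In enlarged markets, strategy-proofness and stable admissions prevent oversubscribed colleges from responding to demand elsewhere in their region. Neither lotteries nor dormitory-specific rankings avoid this. A planner who wants to pool rooms among such colleges has to relax one of the two requirements.

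Two questions remain open. Does Theorem 1 extend to colleges that reject applicants but do not lie on a ladder? Can randomization beat the bound of one loan per empty seat in Theorem 3?

## References

- A. Abdulkadiroğlu (2005). College admissions with affirmative action. *International Journal of Game Theory* 33.
- A. Abizada (2016). Stability and incentives for college admissions with budget constraints. *Theoretical Economics* 11.
- H. Aziz, A. Baychkov, P. Biró (2024). Cutoff stability under distributional constraints with an application to summer internship matching. *Mathematical Programming* 203.
- S.-H. Cho, M. Koshimura, P. Mandal, K. Yahiro, M. Yokoo (2022). Impossibility of weakly stable and strategy-proof mechanism. *Economics Letters* 217.
- S.-H. Cho, K. Kimura, K. Liu, K.-g. Liu, Z. Liu, Z. Sun, K. Yahiro, M. Yokoo (2024). Fairness and efficiency trade-off in two-sided matching. arXiv:2402.01084.
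- L. Ehlers, M. B. Yenmez (2026). Priority blockers: Welfare and incentives in matching under general constraints. arXiv:2609.25481.
- F. Garrido-Lucero, D. Sokolov, P. Loiseau, S. Mauras (2025). Two-sided matching with resource-regional caps. arXiv:2502.14690.
- J. W. Hatfield, S. D. Kominers, A. Westkamp (2021). Stability, strategy-proofness, and cumulative offer mechanisms. *Review of Economic Studies* 88.
- J. W. Hatfield, P. Milgrom (2005). Matching with contracts. *American Economic Review* 95.
- Y. Kamada, F. Kojima (2015). Efficient matching under distributional constraints: Theory and applications. *American Economic Review* 105.
- Y. Kamada, F. Kojima (2018). Stability and strategy-proofness for matching with constraints: A necessary and sufficient condition. *Theoretical Economics* 13.
- F. Kojima, A. Tamura, M. Yokoo (2018). Designing matching mechanisms under constraints: An approach from discrete convex analysis. *Journal of Economic Theory* 176.

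## A Missing Proofs

### A.1 Test Profiles

In Sections A.1–A.3, all matchings are seat-stable at the profile under consideration. A student **claims** a college $e$ if she is admitted to it or prefers $e$ to her assignment. Definition 1 gives two rules.

**(R1)** If $s$ claims $e$ and fewer than $q_e$ students above $s$ are admitted to $e$, then $s$ is admitted.

**(R2)** If $q_e$ students above $s$ claim $e$, then $s$ is not admitted.

A switch is **off** if its operator reports $g,u$, and **on** if she reports $u,g$. The two rules imply the following.

**(S)** If a switch is on, or an original student claims $u$, then its senior does not get $u$, and so claims her original college. If it is off and no original student is assigned to $g$ or $u$, then its operator gets $g$ and its senior gets $u$.

Fix an original student $j$ and an initial segment $U$ of her list, consisting of pairs at original colleges. Call $j$ **served** if $\mu_j\in U$. For a profile $Q$ of $M^+$ in which her list starts with $U$, let $p(Q)$ be the probability that she is served.

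For an added college $w$, the **test profile** $Q^w$ replaces her list by $U$ followed by $w$. In the test profile $Q^\emptyset$, she lists only $U$. Strategy-proofness for $j$, applied in both directions, gives

$$p(Q)=p(Q^w)=p(Q^\emptyset).$$

If $j$ is unserved at $Q^w$, she claims $w$.

**Lemma 1.** *Let $Q$ and $Q'$ differ only in the list of a student $x\neq j$, and let $V$ be an initial segment of her list in $Q'$. Suppose that, for some $w$,*

*(a) at $Q^w$, if $j$ is served, then $\mu_x\in V$;*

*(b) at $Q'^w$, if $j$ is unserved, then $\mu_x\notin V$.*

*Then $p(Q)\le p(Q')$.*

*Proof.* We have

$$p(Q)=p(Q^w)\le\Pr\nolimits_{Q^w}[\mu_x\in V]\le\Pr\nolimits_{Q'^w}[\mu_x\in V]\le p(Q'^w)=p(Q'),$$

where the middle inequality is strategy-proofness for $x$. ∎

Test profiles occur only inside this comparison. Thus one change from $Q$ to $Q'$ can be tested separately for every $j$ and $U$.

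As a first application, take a switch of $e$ that is off and whose colleges no original student lists. By (S), its senior gets $u$ at $Q^u$ exactly when $j$ is served. Lemma 1 with $V=\{u\}$, applied in both directions, gives:

**(A)** Changing this senior's list from $u,e$ to $u,(e,r),e$ does not change $p$.

### A.2 Oversubscribed Colleges

Let $c=c_k$ be oversubscribed at $P$, with class $K=K_k$ and runner-up $y$. To **truncate** a member of $K_l$, $l<k$, is to delete all entries between $c_l$ and her home. Obtain $P^\circ$ from $P$ by

- truncating all members of $K_1,\dots,K_{k-1}$,
- deleting all entries of $y$ below $c$, and
- turning on all switches of all colleges other than $c$.

**Lemma 2.** *Each member of $K$ is admitted to $c$ and has the same lottery at $P$ and at $P^\circ$. This remains true if, in both profiles, some seniors have changed their lists as in (A).*

*Proof.* Fix $j\in K$ and an initial segment $U$ of her list that stops before the entry $c$. Every profile below differs from $P$ only in the positions of switches, truncations, the entries of $y$ below $c$, and the entries of $j$ below $U$.

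Call a switch *active* if it is on or an original student lists one of its colleges. No switch of $c$ will be active. Let $t_l$ be the number of active switches of $c_l$. A profile is *safe at $l$* if the $t_l$ worst members of $K_l$ are truncated, and *safe* if this holds for all $l<k$.

*Claim 1. If $l<k$ and the profile is safe at $1,\dots,l-1$, then all members of $K_l$ claim $c_l$, and $c_l$ admits no other original student.*

We use induction on $l$. The earlier colleges admit no member of $K_l$, so all these members claim $c_l$. For $i<l$, college $c_i$ admits at most $t_i$ seniors by (S). By (R1), it admits all untruncated members of $K_i$. The truncated members do not apply to $c_l$. Every remaining original applicant to $c_l$ outside $K_l$ is ranked below all of $K_l$, and is excluded by (R2). This proves Claim 1.

At a safe profile, the same reasoning shows that no member of $K\cup\{y\}$ is admitted to $c_1,\dots,c_{k-1}$. It also shows that $c$ admits no student outside $K$ who is ranked above $y$. Hence, by (R1), $c$ admits $K\setminus\{j\}$. It also admits $j$ if she has her original list. At a test profile, $j$ is admitted to $c$ exactly when she is served, and otherwise (R1) gives the last seat to $y$. We have shown:

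*Claim 2. At a safe test profile, $y$ gets $c$ or a better pair exactly when $j$ is unserved.*

We now describe three moves between safe profiles that preserve $p$.

*Move 1: changing the entries of $y$ below $c$.* Compare the two test profiles in which $j$ lists only $U$. By Claim 2, $y$ gets $c$ or better with probability $1-p$ in each. By strategy-proofness for $y$, these probabilities are equal.

*Move 2: truncating a marginal student.* Let $l<k$. Suppose that $t<q_{c_l}$ switches of $c_l$ are on and its other switches are inactive. Let $x$ be the $(t+1)$-th worst member of $K_l$, and let $V$ be her list down to $c_l$. Take $w=u$ from an inactive switch of $c_l$. Claim 1 applies to $l$ in the test profiles, both before and after truncating $x$.

If $j$ is served, at most $t$ seniors are admitted to $c_l$, so $x$ is admitted by (R1). If $j$ is unserved, then $t+1$ seniors and the $q_{c_l}-t-1$ better members of $K_l$ claim $c_l$, so $x$ is excluded by (R2). She cannot get an earlier college of the ladder either. Thus $\mu_x\in V$ exactly when $j$ is served, and Lemma 1 applies in both directions.

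*Move 3: flipping a switch.* Suppose that $y$ lists nothing below $c$, and that the profile is safe when the switch is counted as active. Let its operator $z$ report $\alpha,\beta$, where $\{\alpha,\beta\}=\{g,u\}$. First, $y$ appends $\alpha$ to her list, by Move 1. Next, $z$ changes her report to $\beta,\alpha$. We apply Lemma 1 with $w=\beta$ and $V=\{\beta\}$.

- Before the change, if $j$ is served, then $y$ claims $\alpha$ by Claim 2. So $z$ does not get $\alpha$. No original student occupies $\beta$, so $z$ gets $\beta$.
- After the change, if $j$ is unserved, she claims $\beta$, so $z$ does not get it.

Finally, $y$ deletes $\alpha$, by Move 1. The switch has been flipped and $p$ has not decreased. The same argument applies to flipping it back, so $p$ is unchanged.

To reach $P^\circ$, first delete the entries of $y$ below $c$. Then turn on the required switches one at a time by Move 3. Before turning on a switch of $c_l$, $l<k$, apply Move 2, which maintains safety. Thus $p(P)=p(P^\circ)$.

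This holds for every $U$, and $j$ is surely admitted to $c$ at both profiles, so her two lotteries coincide. The seniors' lists entered the argument only through (S), which is unaffected by (A). ∎

*Proof of Theorem 1.* By Lemma 2, it suffices to compare $P^\circ$ and $P'^\circ$. They differ only in the lists of original students outside $K\cup\{y\}$. In both profiles, each such student is ranked below $y$ by $c$ or does not apply to $c$. Fix $j\in K$ and $U$ as above, and change these lists one at a time.

When changing the list of $s$, take $w=h_s$ and let $V$ be her whole new list. In both test profiles, every original college other than $c$ is filled by its seniors. Hence the $q_c$ students of $(K\setminus\{j\})\cup\{y\}$ claim $c$, and $s$ is not admitted to $c$. The only pair that $s$ can get is therefore $h_s$. By (R1) and (R2), she gets it exactly when $j$ is served.

Lemma 1 gives $p(P^\circ)\le p(P'^\circ)$, and the reverse inequality follows by symmetry. As $j$ and $U$ were arbitrary, the lotteries coincide. ∎

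*Proof of Corollary 1.* Let $P^*$ be the profile where, for every $c\in C_r$, the members of $T_c$ report $(c,r),c$, and nobody else applies. Let $\beta_c$ be the expected number of units of $r$ at $c$ under $\varphi(P^*)$. Feasibility gives $\sum_c\beta_c\le q_r$. Each $c\in C_r$ is oversubscribed at $P^*$, with a ladder of length one. Theorem 1 transfers $\beta_c$ to all the stated profiles. ∎

*Proof of Theorem 2.* For each $e\in C_r\setminus\{c\}$, let all seniors of $e$ report $u,(e,r),e$. Then pass to $P^\circ$. By (A) and Lemma 2, the lotteries of the class of $c$ do not change. Each such $e$ is now filled by $q_e\ge b_{e,r}$ seniors who request $r$. Since $\varphi$ honors $b$, it receives at least $b_{e,r}$ units. At most $b_{c,r}$ units remain for $c$. ∎

### A.3 Loans

*Proof of Theorem 3.* Proposition 1 provides the mechanism, so we prove the upper bound. The bound $d_{c,r}$ is immediate. If $c$ has more than $q_c$ applicants, it is oversubscribed and Theorem 2 applies.

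Otherwise, let $j_1,\dots,j_n$ be the holders of $(c,r)$, in decreasing priority. Put

$$F=\{e\ne c: v_e<i_{e,r}\},\qquad N=\sum_{e\in F}v_e.$$

If $n\le N$, then $n\le L_{c,r}$, so assume $n>N$. The students $j_1,\dots,j_n$ will always list $(c,r)$ first. By direct-envy-freeness, whenever $j_t$ holds $(c,r)$, so do $j_1,\dots,j_{t-1}$. We use $U=\{(c,r)\}$ throughout.

*Step 1: seniors request $r$.* For each $e\in F$, let all seniors of $e$ report $u,(e,r),e$. By (A), $j_n$ keeps $(c,r)$.

*Step 2: filling an empty seat costs at most one unit.* Suppose that $j_t$ holds $(c,r)$, with $t\ge2$. Take a switch that is off and whose colleges no original student lists. Let $j_t$ report $(c,r),u$. She keeps her first choice by strategy-proofness, so $j_{t-1}$ also holds it. Now let $j_{t-1}$ report $(c,r),g$. She keeps her first choice too, so the operator gets $g$.

Turn the switch on. By strategy-proofness, the operator gets $u$ or $g$. If $j_{t-1}$ did not hold $(c,r)$, then neither would $j_t$. They would claim $g$ and $u$, and the operator would get neither. Hence $j_{t-1}$ holds $(c,r)$.

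Repeat this step to turn on $v_e$ switches of each $e\in F$. Afterwards, $j:=j_{n-N}$ holds $(c,r)$.

*Step 3: requests at a full college cost nothing.* Take each $e\in F$ in turn. Let $x_1,\dots,x_k$ be the students it originally admitted, in increasing priority, so that $k=q_e-v_e$. It has $k$ unused switches, with seniors $a_1,\dots,a_k$ whose first choices are $u_1,\dots,u_k$.

For $t=1,\dots,k$, let $x_t$ put $(e,r)$ at the top of her list, keeping her other pairs at $e$. If $t<k$, she also replaces her home by $u_{t+1}$. We apply Lemma 1 to this change, with $w=u_1$ and with $V$ the set of pairs at $e$ on her new list.

- Before the change, suppose that $j$ is served. By (S), the seniors $a_1$ and $a_{t+1},\dots,a_k$ get their first choices. So at most $v_e+(t-1)+(k-t)=q_e-1$ students above $x_t$ are admitted to $e$. By (R1), $x_t$ is admitted.
- After the change, suppose that $j$ is unserved. Then $a_1$ claims $e$, so $x_1$ is excluded by (R2). If $t>1$, she claims $u_2$, so $a_2$ claims $e$. Continuing, for each $l\le t$ there are $v_e+l+(k-l)=q_e$ claimants above $x_l$. In particular, $x_t$ is excluded.

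Thus $j$ keeps $(c,r)$ throughout Step 3.

At the final profile, $c$ has at least $n-N$ units. Each $e\in F$ is filled by seniors and students $x_t$, all of whom prefer $(e,r)$ to the other pairs at $e$. So it has at least $b_{e,r}$ units. Each $e\notin F\cup\{c\}$ admits the same students as at the start, so it has at least $\min\{b_{e,r},d_{e,r}\}=b_{e,r}-i_{e,r}$ units. Feasibility gives

$$n\le b_{c,r}+N+\sum_{e\notin F\cup\{c\}}i_{e,r}=L_{c,r}.\qquad∎$$

### A.4 Mechanisms

*Proof of Proposition 1.* We treat DAL. The arguments for the four properties also cover SDA, by setting $\kappa=0$.

*The choice rule.* By construction, $\mathrm{Ch}(Y)$ respects all quotas and regions. Add one offer at a college $e$. If $\sigma_e$ does not change, neither does $\ell_e$. Otherwise, the first stage chooses one more offer, and $\ell_e$ falls by at most one. So $\kappa$ never rises. It falls by at most one, and only when the first stage gains an offer. The second stage chooses $\min\{\kappa,\max\{n_c-b_{c,r},0\}\}$ offers. Hence $|\mathrm{Ch}(Y)|$ is nondecreasing in $Y$.

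Moreover, an offer rejected from $Y$ is rejected from every superset of $Y$. Indeed, as $Y$ grows, an offer's position among those for the same pair cannot improve, and the number of shortlisted offers above it cannot fall. So it cannot enter the first stage. It cannot enter the second stage either, because $\kappa$ never rises and, while $\kappa>0$, the chosen offers for $(c,r)$ are exactly those in the first $b_{c,r}+\kappa$ positions. In particular, each student has at most one chosen offer during the process, and the outcome is a matching.

*Strategy-proofness.* This follows from the two properties above as in Hatfield and Milgrom (2005), and we include a short argument. Suppose that $s$ obtains an offer $x$ by misreporting, with final offer set $Y'$. Suppose also that $x$ is rejected in the truthful run, and let $Y$ be the offer set when this first happens.

All offers of $s$ are rejected from $Y\cup Y'$. For any other student, all her offers in $Y\cup Y'$ but the last are rejected. If she is unmatched at $Y'$, all are rejected. Thus $|\mathrm{Ch}(Y\cup Y')|<|\mathrm{Ch}(Y')|$, a contradiction. So, if $x$ is acceptable, truth-telling yields $x$ or a better pair.

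*Seat-stability and direct envy.* Every pair that a student prefers to her assignment has been offered and rejected. An offer with the empty resource is rejected only when the college is filled with better offers. None of them is the student's own, since she would prefer it. This gives seat-stability. For each pair, the chosen offers are the best ones, which together with seat-stability excludes direct envy.

*Honoring $b$.* Suppose that $s$ is admitted to $e$ and prefers $(e,r')$. If this offer had been shortlisted when first rejected, $e$ would have had $q_e$ shortlisted offers from better students from then on, and would never have admitted $s$. So the offer was not shortlisted, and the final shortlist contains $b_{e,r'}$ offers for $(e,r')$ from better students. They are all chosen, since either $s$ is chosen in the first stage or $\sigma_e>0$.

*Plain profiles.* If $c$ has more than $q_c$ applicants, honoring $b$ gives the claim. Otherwise, let

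$$t=\min\Big\{\max\{d_{c,r}-b_{c,r},0\},\ \sum_{e\ne c}\min\{i_{e,r},v_e\}\Big\}.$$

All requests for resources are offered in the first round. For $e\neq c$, the number $\ell_e$ never rises and ends at $\min\{i_{e,r},v_e\}$. So $\sum_{e\ne c}\ell_e\ge t$ throughout.

We show by induction over rounds that $c$ rejects no shortlisted offer, and none of the $t$ offers for $(c,r)$ that follow the first $b_{c,r}$. As long as this holds, these $t$ students have no shortlisted offer, and every other applicant has at most one. The shortlist thus has at most $q_c-t$ offers. So it is chosen entirely and $\kappa\ge t$, which continues the induction. Therefore, $c$ receives at least $\min\{d_{c,r},b_{c,r}\}+t=\min\{d_{c,r},L_{c,r}\}$ units. ∎

## B Related Literature

Strategy-proof mechanisms with flexible capacities are known for regional caps (Kamada and Kojima, 2015), hierarchies of regions (Kamada and Kojima, 2018), and M$^\natural$-convex constraints (Kojima et al., 2018). Under RRC, the cap on a shared resource crosses the college quotas, so these results do not apply. Abizada (2016) studies strategy-proof admissions where each college has its own stipend budget. SDA is essentially deferred acceptance with the type-specific quotas of Abdulkadiroğlu (2005). DAL adapts the target capacities of Kamada and Kojima (2015).

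Aziz et al. (2024) introduce cutoff stability, on which direct-envy stability is modeled. Cho et al. (2022) show that strategy-proofness and weak stability are incompatible under some hereditary constraints. Cho et al. (2024) strengthen this, and show that strategy-proofness and cutoff stability conflict under a single regional cap. Their proof lets a refused student's next choice displace another student. Our test profiles use the same idea, which also underlies the maximal-domain arguments of Hatfield and Milgrom (2005).

Hatfield et al. (2021) characterize the given choice functions that admit stable and strategy-proof mechanisms. Ehlers and Yenmez (2026) study the manipulability of greedy choice under general constraints at a school. Both also embed an institution in a larger market. In our setting, no choice function for the resource is given. The new step is to move the runner-up back and forth (Move 3), which lets us change every other college's demand without changing any housing probability at the college under study.
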